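# Scenario-Game Tracking: Nearly Tight Dimension-Free Sample Complexity for Stochastic Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario-Game ADMM solves a stochastic game by repeatedly solving penalized games that each contain one sampled scenario. We ask how many such games an approximate equilibrium requires. We consider $N$-player games that are monotone in every scenario and have deterministic convex constraints. For bounded gradients and bounded product strategy sets, we give a single-pass method that reaches mean Nash regret $\epsilon$ by exactly solving $O(\epsilon^{-2}\log(N/\epsilon))$ one-scenario games, in any dimension and without Lipschitz gradients. We then show that the logarithm is almost entirely necessary, even though regret is averaged over players. If $N\ge\epsilon^{-C}$ for an absolute constant $C$ and the dimension is large enough, every estimator needs $\Omega(\epsilon^{-2}\log N/\log(\epsilon^{-1}\log N))$ scenarios. Analogous bounds hold for the equilibrium residual of games with a Lipschitz pseudogradient, with the condition number in place of $N$. There the upper bound has one logarithm, where the earlier sample bounds known to us have at least two.

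## I. Introduction

Players in an uncertain environment often know it only through samples. Scenario-Game ADMM, due to Li et al. [1], addresses this situation with two ingredients. The first is a sample size of order $\epsilon^{-2}\log N$ for estimating the costs of $N$ players, independent of dimension and smoothness. The second is a computational primitive: a game with a single scenario and a quadratic penalty, which is solved for every scenario in every iteration.

That sample size suffices at a profile chosen in advance. It does not suffice uniformly over profiles in high dimension, even for one player [2], [3], so it does not show that an equilibrium can be learned at the same price. Two questions follow. Can an approximate equilibrium be found from about $\epsilon^{-2}\log N$ one-scenario games *in total*? And since $\log N$ enters through a union bound, does it disappear if only the average player must be near a best response?

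We answer the first question positively and the second negatively, for games with deterministic convex constraints that are monotone in each scenario. This paper makes three contributions.

1. We prove that, in sufficiently high dimension and at fixed small accuracy, every estimator needs $\Omega(\log N/\log\log N)$ scenarios to make the mean regret small (Theorem 1).
2. We propose Scenario-Game Tracking, which raises the penalty geometrically and uses each scenario in just two games. For bounded gradients and bounded product strategy sets, it needs $O(\epsilon^{-2}\log(N/\epsilon))$ scenarios (Theorem 2).
3. For an $L$-Lipschitz expected pseudogradient, variance $\sigma^2$ and initial distance $R$, a batched version reaches residual $\epsilon$ from $O((1+\sigma^2/\epsilon^2)\log(2LR/\epsilon))$ scenarios (Theorem 3). Theorem 1 shows that this logarithm is also nearly necessary.

## II. Related Work

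### A. Stochastic Games

Monotone games go back to Rosen [4] and are usually studied as variational inequalities [5]. Scenario theory certifies the robustness of sampled equilibria to unseen scenarios [6], [7]. Our concern is instead optimality for the expected costs. Stochastic mirror-prox controls the weak variational gap with $O(\epsilon^{-2})$ samples [8], but that gap does not bound unilateral regret in general.

### B. Splitting Methods for Games

Decomposition over scenarios originates in progressive hedging [9], and [1] develops it for games. Stochastic proximal point methods also solve one sampled problem per step [10].

Our update uses the recursive estimator of SARAH [11], together with its idea of telescoping the squared increments. Recursive estimators were applied to monotone inclusions in [12]. We also build on the classical fact that the norm of a Yosida approximation grows with the penalty [13]. Our step is to combine the two, so that the tracking error over *all* penalty scales is charged to a single variance.

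### C. Sample Complexity of Approximate Stationarity

Recursive regularization [14] gives a sample term $\sigma^2\epsilon^{-2}\log^3(LR/\epsilon)$ for convex problems [15] and for monotone problems [16]. Extensions appear in [17], [18]. The smallest power of the logarithm that we know of for monotone problems is two, attained by dual anchoring when every sample is monotone and Lipschitz [19] (see also the comparison in [20]). Most of these methods use only gradients. Ours solves sampled games, so the comparison concerns samples and not gradient evaluations.

The logarithmic lower bound of Foster et al. [15] applies to gradient oracles. For estimators that see entire sampled convex functions, their lower bound has no logarithm, and to our knowledge no dependence on $L$ was known to be necessary.

Our proof borrows the tracing argument of fingerprinting codes [21], [22] and its repeated use in adaptive data analysis [23], [24]. Tracing also underlies memorization bounds for convex learning [25]. The new difficulty is that the whole interaction must be written into one convex function, which the estimator may inspect everywhere.

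## III. Preliminaries

Player $i\in[N]$ chooses $x_i\in\mathbb R^n$. The profile $x$ lies in a nonempty closed convex set $\mathcal X$, with normal cone $\mathcal N_{\mathcal X}$ and projection $\Pi_{\mathcal X}$. Norms are Euclidean for vectors and spectral for matrices.

In scenario $\theta\sim p_\theta$, player $i$ pays $f_i(x;\theta)$. Write $F_i(x;\theta)=\nabla_{x_i}f_i(x;\theta)$, let $F(x;\theta)=[F_i(x;\theta)]_{i=1}^N$ be the pseudogradient, and let $F(x)=\mathbb E F(x;\theta)$. A *variational equilibrium* is a point $x^*\in\mathcal X$ with $-F(x^*)\in\mathcal N_{\mathcal X}(x^*)$.

**Definition 1.** If $\mathcal X=\prod_i\mathcal X_i$, the *regret* of player $i$ and the *mean regret* are
$$\mathrm{Reg}_i(x)=\sup_{z\in\mathcal X_i}\mathbb E\big[f_i(x;\theta)-f_i(z,x_{-i};\theta)\big],\qquad \mathrm{Reg}(x)=\frac1N\sum_{i=1}^N\mathrm{Reg}_i(x).$$
If $F$ is $L$-Lipschitz, the *residual* is $\mathrm{Res}(x)=L\|x-\Pi_{\mathcal X}(x-F(x)/L)\|$. Without constraints it equals $\|F(x)\|$.

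## IV. Scenario Game Problem

An *estimator* maps $S$ independent scenarios to a profile. It may be randomized, knows the functions $f_i$, and has unlimited computing power. It does not know $p_\theta$.

**Assumption 1.** The map $F(x;\theta)$ is measurable in $\theta$, and is continuous and monotone in $x\in\mathcal X$ for every $\theta$. Moreover, $\mathbb E\|F(x;\theta)-F(x)\|^2\le\sigma^2$ on $\mathcal X$, where $\sigma>0$.

Given a center $x\in\mathbb R^{Nn}$ and a penalty $\rho>0$, the *one-scenario game* has costs
$$f_i(w;\theta)+\tfrac\rho2\|w_i-x_i\|^2,\qquad w\in\mathcal X. \tag{1}$$
Up to scaling, this is the local step of [1] with zero multipliers. It is strongly monotone, so it has a unique variational equilibrium $w_\rho(x;\theta)$ [5]. Its *price* is
$$g_\rho(x;\theta):=\rho\big(x-w_\rho(x;\theta)\big)\in F(w_\rho;\theta)+\mathcal N_{\mathcal X}(w_\rho). \tag{2}$$
We assume that these games are solved exactly.

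**Running Example:** Each player chooses a point of the unit ball, and the average $\bar x=\frac1N\sum_ix_i$ incurs a convex, differentiable, 1-Lipschitz loss $\varphi(\bar x;\theta)$. Each player pays its marginal contribution,
$$f_i(x;\theta)=N\varphi(\bar x;\theta)-N\varphi(\bar x-x_i/N;\theta). \tag{3}$$
Then $|f_i|\le1$ and $F_i(x;\theta)=\nabla\varphi(\bar x;\theta)$, so every scenario is monotone. Stochastic gradient descent minimizes the expected loss to accuracy $\epsilon$ from $O(\epsilon^{-2})$ scenarios, whatever $N$ is. We show next that equilibrium is more expensive.

## V. Sample Complexity of Scenario Games

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le1/240$, let $\Lambda\ge\epsilon^{-C}$ be an integer, and let
$$S\le\frac{c\,\ln\Lambda}{\epsilon^2\ln(\epsilon^{-1}\ln\Lambda)}. \tag{4}$$
Then both statements below hold in some finite dimension $n$.

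1. There is a game (3) with $N=\Lambda$ players such that, for every estimator $\hat x$ using $S$ scenarios, some $p_\theta$ gives $\mathbb P(\mathrm{Reg}(\hat x)>\epsilon)\ge0.9$.
2. There is an unconstrained one-player problem whose scenario costs are convex and 1-Lipschitz, with $\Lambda$-Lipschitz gradients, such that for every estimator some $p_\theta$ gives $\mathbb P(\|F(\hat x)\|>\epsilon)\ge0.9$. The expected cost has a minimizer in the unit ball.

*Proof:* See the Appendix.

The hard loss consists of $K$ estimation problems at geometrically decreasing scales. Solving one of them forces the answer to correlate with about $\epsilon^{-2}$ of the estimator's scenarios. The target at the next scale depends on this answer, in such a way that the correlated scenarios carry almost no information about it. Each scale therefore consumes new scenarios.

## VI. Scenario Games via Price Tracking

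### A. The Tracking Algorithm

At a large penalty, a center with small expected price is close to equilibrium. At a small penalty, a small expected price is easy to obtain. Algorithm 1 moves from the second regime to the first while keeping an estimate $y_t$ of the expected price.

> **Algorithm 1: Scenario-Game Tracking**
>
> **Input:** $x_0\in\mathcal X$, $\rho_0>0$, $\eta\in(0,1/5]$, and $T$. Set $y_0=0$.
>
> **For** $t=0,\dots,T-1$:
> 1. Set $x_{t+1}=x_t-y_t/\rho_t$ and $\rho_{t+1}=\rho_t/(1-\eta)$.
> 2. Draw a new scenario $\theta^t$ and solve (1) at $(x_t,\rho_t)$ and at $(x_{t+1},\rho_{t+1})$.
> 3. Set $y_{t+1}=y_t+g_{\rho_{t+1}}(x_{t+1};\theta^t)-g_{\rho_t}(x_t;\theta^t)$.
>
> **Return** $\hat x=\Pi_{\mathcal X}(x_T)$.

### B. Convergence of Scenario-Game Tracking

We first show that the expected price certifies approximate equilibrium.

**Lemma 1.** Under Assumption 1, fix $x$ and $\rho$, and set $\bar g=\mathbb Eg_\rho(x;\theta)$ and $\bar w=x-\bar g/\rho$. Then $\bar w\in\mathcal X$, $\mathbb E\|g_\rho(x;\theta)-\bar g\|^2\le\sigma^2$, and
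$$\langle F(p)+v-\bar g,\;p-\bar w\rangle\ge-\frac{\sigma^2}{4\rho}\qquad\text{for all }p\in\mathcal X,\ v\in\mathcal N_{\mathcal X}(p). \tag{5}$$

*Proof:* See the Appendix.

The next bound does not depend on $T$. Errors therefore do not accumulate as the penalty grows, which is what removes the extra logarithms.

**Lemma 2.** Under Assumption 1, let $\bar g_t$ be the expected price at $(x_t,\rho_t)$, the expectation being over a new scenario only. For every $T$,
$$\mathbb E\|\bar g_T\|^2\le4\|\bar g_0\|^2+5\eta\sigma^2. \tag{6}$$

*Proof:* See the Appendix.

**Assumption 2.** $\mathcal X=\prod_i\mathcal X_i$, each $\mathcal X_i$ has diameter at most $R$, and $\|F_i(x;\theta)\|\le G$ for all $i,x,\theta$.

**Theorem 2.** Under Assumptions 1 and 2, let $\bar\epsilon=\epsilon/(GR)\in(0,1]$. Run Algorithm 1 with
$$\rho_0=\frac{\bar\epsilon G}{8R},\qquad\eta=\frac{\bar\epsilon^2}{40},\qquad T=\left\lceil\frac{40}{\bar\epsilon^2}\ln\frac{128N}{\bar\epsilon^3}\right\rceil.$$
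It uses $T$ scenarios and $2T$ one-scenario games, and
$$\mathbb E\Big[\frac1N\sum_i\mathrm{Reg}_i(\hat x)^2\Big]\le\epsilon^2.$$
In particular, $\mathbb E\,\mathrm{Reg}(\hat x)\le\epsilon$.

*Proof:* See the Appendix.

The next result allows shared constraints and unbounded gradients. Its subproblems are penalized sample-average games, of the kind treated in [1].

**Theorem 3.** Under Assumption 1, suppose that the expected pseudogradient $F$ is $L$-Lipschitz, that some variational equilibrium lies within distance $R$ of $x_0$, and that $0<\epsilon\le LR$. Run Algorithm 1 with each scenario cost replaced by an average over $b$ new scenarios, where
$$b=\left\lceil\frac{256\sigma^2}{\epsilon^2}\right\rceil,\qquad\rho_0=\frac{\epsilon}{16R},\qquad\eta=\frac15,\qquad T=\left\lceil5\ln\frac{16LR}{\epsilon}\right\rceil.$$
It uses $bT$ scenarios, and $\mathbb E\,\mathrm{Res}(\hat x)^2\le\epsilon^2$.

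*Proof:* See the Appendix.

In the range of Theorem 1, both upper bounds are $O(\epsilon^{-2}\ln\Lambda)$. Among dimension-free bounds, they are thus optimal up to the factor $\ln(\epsilon^{-1}\ln\Lambda)$, which is of the order of the logarithm of the sample size.

## VII. Conclusion and Future Work

For games satisfying Assumptions 1 and 2, at fixed small accuracy and in unrestricted dimension, the sample complexity of mean regret lies between $\log N/\log\log N$ and $\log N$, up to constants. Two one-scenario games per sample attain the upper bound. We have not closed the remaining factor, and the lower bound uses a very large dimension. It also remains open here whether the rate of Theorem 2 holds for the worst player, and whether tracking can accommodate the sampled constraints of [1].

## References

[1] J. Li, C.-Y. Chiu, L. Peters, F. Palafox, M. Karabag, J. Alonso-Mora, S. Sojoudi, C. Tomlin, and D. Fridovich-Keil, "Scenario-Game ADMM: A parallelized scenario-based solver for stochastic noncooperative games," arXiv:2304.01945, 2023.

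[2] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Stochastic convex optimization," *COLT*, 2009.

[3] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," *NeurIPS*, 2016.

[4] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, 1965.

[5] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[6] D. Paccagnan and M. C. Campi, "The scenario approach meets uncertain game theory and variational inequalities," *CDC*, 2019.

[7] F. Fele and K. Margellos, "Probably approximately correct Nash equilibrium learning," *IEEE Trans. Autom. Control*, 2021.

[8] A. Juditsky, A. Nemirovski, and C. Tauvel, "Solving variational inequalities with stochastic mirror-prox algorithm," *Stochastic Systems*, 2011.

[9] R. T. Rockafellar and R. J.-B. Wets, "Scenarios and policy aggregation in optimization under uncertainty," *Math. Oper. Res.*, 1991.

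[10] P. Bianchi, "Ergodic convergence of a stochastic proximal point algorithm," *SIAM J. Optim.*, 2016.

[11] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *ICML*, 2017.

[12] X. Cai, C. Song, C. Guzmán, and J. Diakonikolas, "Stochastic Halpern iteration with variance reduction for stochastic monotone inclusions," *NeurIPS*, 2022.

[13] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[14] Z. Allen-Zhu, "How to make the gradients small stochastically," *NeurIPS*, 2018.

[15] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," *COLT*, 2019.

[16] L. Chen and L. Luo, "Near-optimal algorithms for making the gradient small in stochastic minimax optimization," *JMLR*, 2024.

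[17] R. Bassily, C. Guzmán, and M. Menart, "Private algorithms for stochastic saddle points and variational inequalities: Beyond Euclidean geometry," arXiv:2411.05198, 2024.

[18] Y. Ji, G. Lan, and J. Zhu, "Computation of strong solutions to stochastic variational inequalities," arXiv:2609.04188, 2026.

[19] T. Yoon and N. Loizou, "Dual-anchor acceleration is near-optimal for stochastic monotone root-finding," arXiv:2609.36033, 2026.

[20] A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets, "LongTails: Automated research in optimization," arXiv:2611.13872, 2026, Table 75.

[21] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," *STOC*, 2014.

[22] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.

[23] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," *FOCS*, 2014.

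[24] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," *COLT*, 2015.

[25] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy, "Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing," *ICML*, 2024.

[26] J. B. Hartle, "Quantum mechanics of individual systems," *Amer. J. Phys.*, 1968.

[27] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## Appendix

Theorem 1 rests on the following lemma.

**Lemma 3.** There is an absolute constant $C_0$ with the following property. Let $\beta\in(0,1/2]$, and let $K\ge1$, $Q\ge C_0K/\beta$ and $S\le K/(100\beta^2)$ be integers. For some $n$ there are convex 1-Lipschitz functions $\varphi(\cdot;\theta):\mathbb R^n\to[0,\infty)$, with $Q^{20(K+1)}$-Lipschitz gradients, such that
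$$\varphi(0;\theta)\le Q^{-20},\qquad\varphi(z;\theta)\ge(4\|z\|-1)/5,$$
and the following holds. For every estimator $\hat z$ using $S$ scenarios, there is a distribution $p_\theta$ for which $\bar\varphi=\mathbb E\varphi(\cdot;\theta)$ satisfies $\mathbb P(\|\nabla\bar\varphi(\hat z)\|\ge\beta/60)\ge0.9$.

*Proof.* Set
$$a_k=Q^{-20k},\qquad\tau=Q^{-2},\qquad r=Q^6,\qquad\zeta=\sqrt{2K}\,e^{-Q^2/400}.$$
Inequalities between these parameters below hold once $C_0$ is large enough. In particular, $5\zeta\le a_{K+1}$. An integer $m$ will be taken large at the end.

**Step 1: features.** Write $z=(z_1,\dots,z_K)$ with $z_k\in\mathbb R^{d_k}$, and put $u_k=z_k/a_k$. We call $k$ a *level*. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,3]$ and 0 on $[4,\infty)$. Define the unit vector
$$\nu(u)=\Big(\tfrac15\chi(\|u\|)u,\ \sqrt{1-\tfrac1{25}\chi(\|u\|)^2\|u\|^2}\Big).$$
Its first two derivatives are bounded independently of the dimension, and they vanish for $\|u\|\ge4$.

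Define unit vectors $\Phi_k(z)$ in Euclidean spaces $E_k$ by $E_1=\mathbb R$, $\Phi_1=1$, $d_k=m\dim E_k$, and
$$\psi_k=\tfrac1{\sqrt2}\big(\nu(u_k),\Phi_k\big),\qquad\Phi_{k+1}=\Phi_k\otimes\psi_k^{\otimes r},\qquad E_{k+1}=E_k\otimes(\mathbb R^{d_k+1}\oplus E_k)^{\otimes r}.$$
Thus $\Phi_k=\bigotimes_{\ell<k}\psi_\ell^{\otimes r}$ depends only on earlier levels.

For derivatives at $z$ in a direction $h$, write $[\Psi]=\max(\|\Psi'\|,\|\Psi''\|^{1/2})$. By the product rule, $[\cdot]$ is subadditive over tensor products of unit vectors. Also $[\psi_k]\le\max([\nu(u_k)],[\Phi_k])$. Hence $[\Phi_{k+1}]\le(r+1)([\Phi_k]+[\nu(u_k)])$, and
$$[\Phi_k]\le\sum_{\ell<k}Q^{7(k-\ell)}\,\mathbf 1\{\|u_\ell\|\le4\}\,\|h_\ell\|/a_\ell.$$
With $|h|_z^2:=\sum_\ell\mathbf 1\{\|u_\ell\|<5\}\|h_\ell\|^2/a_\ell$, summing geometric series gives
$$\sqrt{a_k}\,[\Phi_k]\le2Q^{-3}|h|_z,\qquad a_k[\Phi_k]\le2Q^{-13}\|h\|. \tag{7}$$

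**Step 2: losses.** A scenario is a list $\theta=(Z_1,\dots,Z_K)$ of linear maps $Z_k:E_k\to\mathbb R^{d_k}$. In the definitions of $D_k$ and $O_k$ below, a map of norm greater than 2 is replaced by zero.

Let $q(u)=\|u\|^2/2$ for $\|u\|\le5$, and $q(u)=5\|u\|-25/2$ otherwise. Define
$$D_k=\langle u_k,Z_k\Phi_k\rangle-\beta,\qquad V_k=a_k\max\{|D_k|,\ 4(\|u_k\|-2)\},$$
$$H=Q^{-2}\sum_ka_kq(u_k),\qquad\varphi^0=KH+\|(V_1,\dots,V_K)\|.$$

We claim that $H+V_k$ is convex. Where $\|u_k\|>9/2$, the second term attains the maximum in $V_k$, because $|D_k|\le2\|u_k\|+1$. So $H+V_k$ is locally convex there. Where $\|u_k\|<5$, (7) gives
$$|(a_kD_k)''|\le4\|h_k\|[\Phi_k]+10a_k[\Phi_k]^2\le(8Q^{-3}+40Q^{-6})|h|_z^2\le Q^{-2}|h|_z^2.$$
The function $H$ has a Lipschitz gradient, and $H''\ge Q^{-2}|h|_z^2$ almost everywhere on each line. Thus $H\pm a_kD_k$ is convex on this region, and so is $H+V_k$. The two open regions cover the space, which proves the claim. It follows that
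$$\varphi^0=\max_{p\ge0,\ \|p\|\le1}\ \sum_k\big[(1-p_k)H+p_k(H+V_k)\big]$$
is convex.

The term $V_k$ is 4-Lipschitz in $z_k$ and $10a_k$-Lipschitz in the unit vector $\Phi_k$. By (7), the term $KH$ and the variation of the features together add at most
$$\kappa:=5K^{3/2}Q^{-2}+20\sqrt K\,Q^{-13}\le\beta/20 \tag{8}$$
to the Lipschitz constant of $\varphi^0$. Hence $\varphi^0$ is 5-Lipschitz.

Let $5\varphi$ be the Moreau envelope of $\varphi^0$ with parameter $a_{K+1}$. This envelope is nonnegative, convex and 5-Lipschitz, its gradient is $a_{K+1}^{-1}$-Lipschitz, and
$$\varphi^0-13a_{K+1}\le5\varphi\le\varphi^0. \tag{9}$$
Finally, $\varphi^0(0)\le a_1$ and $\varphi^0(z)\ge4\|z\|-16a_1$. This proves the deterministic assertions.

**Step 3: distributions.** Let $\tilde Z_\ell$ be $Z_\ell$ with a zero row appended, and define
$$O_\ell=5\begin{pmatrix}0&\tilde Z_\ell\\ \tilde Z_\ell^\top&0\end{pmatrix}.$$
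Then $\|O_\ell\|\le10$, and $\langle\psi_\ell,O_\ell\psi_\ell\rangle=D_\ell+\beta$ whenever $\|u_\ell\|\le3$.

Let $\bar O_\ell$ be the average of $O_\ell$ acting on each of $r$ tensor factors, as in the frequency operator of [26]. Expanding $\psi_\ell$ in an eigenbasis of $O_\ell$ shows that the spectral measure of $\bar O_\ell$ at $\psi_\ell^{\otimes r}$ is the law of an average of $r$ independent variables in $[-10,10]$, each with mean $\langle\psi_\ell,O_\ell\psi_\ell\rangle$.

Put $\tau_k=2(K+2-k)\tau$ for $k\le K+1$. Let $B_k$ be the tensor product, over $\ell<k$, of the spectral projections of $\bar O_\ell$ onto $[\beta-\tau_k,\beta+\tau_k]$, with $B_1=1$. It is an orthogonal projection on $E_k$ determined by $Z_1,\dots,Z_{k-1}$. By Hoeffding's inequality, each average deviates from its mean by $\tau$ or more with probability at most $2e^{-Q^2/200}$. Therefore, if $\|u_\ell\|\le3$ for all $\ell<k$,
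$$\max_{\ell<k}|D_\ell|\le\tau_k-\tau\ \Longrightarrow\ \|B_k\Phi_k-\Phi_k\|\le\zeta, \tag{10}$$
$$\max_{\ell<k}|D_\ell|\ge\tau_k+\tau\ \Longrightarrow\ \|B_k\Phi_k\|\le\zeta. \tag{11}$$
An empty maximum is zero.

Given hidden matrices $W=(W_1,\dots,W_K)$, generate a scenario successively by
$$Z_k=\beta W_kB_k+\Xi_k,$$
where the $\Xi_k$ have independent centered Gaussian entries of variance $1/d_k$. We draw $W$ once, independently and with the same law as $(\Xi_k)_k$. Superscripts $j\le S$ mark the estimator's scenarios. Symbols without a superscript refer to one further independent scenario.

"With high probability" will mean with probability tending to 1 as $m\to\infty$, uniformly over estimators. A $d\times e$ Gaussian matrix with $e\le d$ and entry variance $1/d$ has all its singular values within $\sqrt{e/d}+t$ of 1, except with probability $2e^{-dt^2/2}$ [27]. So, with high probability, all singular values of $W_k$, of $\Xi_k$ and of $[\Xi_k^1\cdots\Xi_k^S]$ lie in $[0.99,1.01]$. On this event no map is replaced by zero.

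From now on, $u_k$ and $\Phi_k$ are evaluated at $\hat z$. Define
$$\mu_k=W_k\Phi_k,\qquad\bar V_k=a_k\max\{\beta|\langle u_k,\mu_k\rangle-1|,\ 4(\|u_k\|-2)\}.$$
Call level $k$ *solved* if $\bar V_k\le\tau a_k$. A solved level has $\|u_k\|\le3$ and $\langle u_k,\mu_k\rangle\ge0.9$.

**Step 4: with high probability, some level is unsolved.** Put
$$U_k=W_k-\beta\sum_j\Xi_k^jB_k^j,\qquad\alpha_k^j=\langle u_k,\Xi_k^jB_k^j\Phi_k\rangle.$$
Condition on the data at levels below $k$, which fixes the $B_k^j$. Then $U_k$ and $(Z_k^j)_j$ are jointly Gaussian with independent rows. Corresponding rows of $U_k$ and $Z_k^j$ have cross-covariance $(\beta B_k^j-\beta B_k^j)/d_k=0$, so $U_k$ is independent of $(Z_k^j)_j$.

Later data depend only on the data up to level $k$ and on independent matrices. Hence, given all the data and the estimator's randomness,
$$\langle u_k,U_k\Phi_k\rangle=\langle u_k,\mu_k\rangle-\beta\sum_j\alpha_k^j$$
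is a centered Gaussian with variance at most $(1+S)\|u_k\|^2/d_k$.

Suppose that all levels are solved. Outside an event of vanishing probability, for every $k$,
$$\sum_j\alpha_k^j\ge\frac{0.8}{\beta},\qquad\sum_j(\alpha_k^j)^2\le\sum_j\|\Xi_k^{j\top}u_k\|^2\le10. \tag{12}$$

Fix $j$. The indices $k\le K+1$ satisfying $\max_{\ell<k}|D_\ell^j|\le\tau_k-\tau$ form an initial segment $\{1,\dots,k_j\}$. There are two ranges in which $\alpha_k^j$ is small.

- If $k<k_j$, then (10) gives $|D_k^j-\beta(\langle u_k,\mu_k\rangle-1)-\alpha_k^j|\le5\zeta$. Since $k+1\le k_j$, also $|D_k^j|\le4K\tau$. Therefore $|\alpha_k^j|\le6K\tau$.
- If $k\ge k_j+2$, then $\max_{\ell<k}|D_\ell^j|>\tau_{k_j+1}-\tau\ge\tau_k+\tau$. By (11), $|\alpha_k^j|\le4\zeta\le6K\tau$.

So at most $2S$ pairs $(k,j)$ have $|\alpha_k^j|>6K\tau$. Summing (12) over $k$ and applying Cauchy–Schwarz to those pairs gives
$$\frac{0.8K}{\beta}\le6K^2S\tau+\sqrt{2S\cdot10K}\le\frac{0.06K}{C_0^2}+\frac{0.45K}{\beta},$$
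a contradiction.

**Step 5: an unsolved level forces a large gradient.** Let $k$ be the first unsolved level. Then
$$M:=\|(\bar V_1,\dots,\bar V_K)\|>\tau a_k=Q^{18}a_{k+1}.$$

For every level $\ell$ we construct $\pi_\ell$ with
$$\|\pi_\ell\|\le2,\qquad\langle\pi_\ell,\mu_\ell\rangle=1,\qquad a_\ell\|\pi_\ell-u_\ell\|\le5\bar V_\ell/\beta. \tag{13}$$
First project $u_\ell$ onto the ball of radius 2. This moves it by at most $\bar V_\ell/(4a_\ell)$, to a point $u'$. The number $t=\langle u',\mu_\ell\rangle-1$ satisfies $|t|\le(1/\beta+0.26)\bar V_\ell/a_\ell$. If $t\ne0$, move from $u'$ toward $-2\,\mathrm{sign}(t)\mu_\ell/\|\mu_\ell\|$. At that point $\langle\cdot,\mu_\ell\rangle-1$ has the opposite sign and magnitude at least $0.98$, so it vanishes within distance $4.1|t|$ of $u'$. This proves (13).

Put $z^+=(a_\ell\pi_\ell)_\ell$, so that $0<\|\hat z-z^+\|\le5M/\beta$.

Now consider the further scenario. Its noise is independent of $u_\ell$, $\pi_\ell$ and $\Phi_\ell$. So, with high probability, $|\langle u,\Xi_\ell\Phi_\ell\rangle|\le\zeta$ for all $\ell$ and all $u\in\{u_\ell,\pi_\ell\}$ with $\|u\|\le5$. For these $u$ we claim that
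$$|\langle u,Z_\ell\Phi_\ell\rangle-\beta\langle u,\mu_\ell\rangle|\le a_{K+1}\qquad(\ell\le k). \tag{14}$$
We use induction on $\ell$. The levels before $\ell$ are solved and satisfy (14), so their values $|D|$ are at most $2\tau\le\tau_\ell-\tau$. Thus (10) applies at level $\ell$, and the left side of (14) is at most $3\zeta+\zeta\le a_{K+1}$.

At $\hat z$, (14) gives $|V_\ell-\bar V_\ell|\le a_\ell a_{K+1}$ for $\ell\le k$. For $\ell>k$ we have $|V_\ell-\bar V_\ell|\le11a_\ell$. In both cases we use that $V_\ell=\bar V_\ell$ when $\|u_\ell\|>5$. Consequently $\|(V_\ell(\hat z))_\ell\|\ge M-12a_{k+1}$.

At $z^+$, with the features frozen at their values at $\hat z$, (13) and (14) likewise bound $\|(V_\ell)_\ell\|$ by $12a_{k+1}$. By (8), unfreezing the features and accounting for $KH$ costs at most $\kappa\|\hat z-z^+\|\le M/4$. With (9),
$$5\varphi(\hat z;\theta)-5\varphi(z^+;\theta)\ge M-37a_{k+1}-M/4\ge M/2.$$

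The quotient
$$\frac{\varphi(\hat z;\theta)-\varphi(z^+;\theta)}{\|\hat z-z^+\|}$$
is therefore at least $\beta/50$ with high probability, and it is always at least $-1$. By Markov's inequality, its expectation over the further scenario alone is at least $\beta/60$ with high probability. By convexity, this expectation is a lower bound on $\|\nabla\bar\varphi(\hat z)\|$.

Choose $m$ so that the probability is at least $0.9$ for all estimators. For each estimator, averaging over $W$ then yields a fixed $W$ with the required property. ∎

*Proof of Theorem 1.* Set
$$\beta=120\epsilon,\qquad Q=\lceil C_0\beta^{-1}\ln\Lambda\rceil,\qquad K=\left\lfloor\frac{\ln\Lambda}{40\ln Q}\right\rfloor-1.$$
For large $C$ we have $\ln\Lambda\ge120\ln Q$, and so $K\ge\ln\Lambda/(120\ln Q)\ge1$. Also $Q\ge C_0K/\beta$ and $Q^{20(K+1)}\le\sqrt\Lambda$. For small $c$, (4) implies $S\le K/(100\beta^2)$. Lemma 3 now gives part 2, since $\beta/60=2\epsilon$ and its bounds on $\varphi$ place the minimizers in the unit ball.

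For part 1, use the same $\varphi$ in (3), and apply Lemma 3 to the average $\hat z$ of the estimated strategies. Let $g=\nabla\bar\varphi(\hat z)$, and suppose that $\|g\|\ge2\epsilon$. The gradient of $\bar\varphi$ is $\sqrt N$-Lipschitz. So by deviating to $-g/\|g\|$, player $i$ gains at least $\langle g,\hat x_i\rangle+\|g\|-2/\sqrt N$. By convexity, $\langle g,\hat z\rangle\ge\bar\varphi(\hat z)-\bar\varphi(0)\ge-Q^{-20}$. Averaging over $i$ gives
$$\mathrm{Reg}(\hat x)\ge2\epsilon-Q^{-20}-2/\sqrt N>\epsilon.\qquad∎$$

*Proof of Lemma 1.* Write $w$ and $g$ for the equilibrium and its price. By (2) and monotonicity,
$$\langle F(p;\theta)+v-g,\ p-w\rangle\ge0. \tag{15}$$
With $v=0$ this gives $\rho\|p-w\|\le\|F(p;\theta)+\rho(p-x)\|$. Hence
$$\|g\|\le2\rho\|x-p\|+\|F(p;\theta)\|. \tag{16}$$
So $g$ is square integrable, and $\bar w=\mathbb Ew\in\mathcal X$.

Let $s^2=\mathbb E\|g-\bar g\|^2$. Substitute $p-w=p-\bar w+(g-\bar g)/\rho$ into (15) and take expectations. By Cauchy–Schwarz,
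$$\langle F(p)+v-\bar g,\ p-\bar w\rangle\ge\frac{s^2-\sigma s}{\rho}.$$
Choosing $p=\bar w$ shows that $s\le\sigma$. The bound $s^2-\sigma s\ge-\sigma^2/4$ gives (5). ∎

*Proof of Lemma 2.* All second moments below are finite, by (16) and induction. For a scenario $\theta$, let $g_t$ and $w_t$ be its price and equilibrium at $(x_t,\rho_t)$, and let $\Delta_t=g_{t+1}-g_t$. The updates give
$$\rho_t(w_{t+1}-w_t)=-y_t-\Delta_t+\eta g_{t+1}.$$
By (2) and monotonicity, this vector has a nonnegative inner product with $\Delta_t$. Using $2\langle\Delta_t,g_{t+1}\rangle=\|g_{t+1}\|^2-\|g_t\|^2+\|\Delta_t\|^2$, we obtain
$$\|y_t+\Delta_t\|^2+(1-\eta)\|\Delta_t\|^2\le\|y_t\|^2+\eta\big(\|g_{t+1}\|^2-\|g_t\|^2\big). \tag{17}$$

Let $\mathcal E_t=\mathbb E\|g_{\rho_t}(x_t;\theta)\|^2$, where $\theta$ is independent of the run. Both $x_t$ and $x_{t+1}$ are chosen before $\theta^t$ is drawn. At $\theta=\theta^t$, the last term of (17) therefore has expectation $\eta(\mathcal E_{t+1}-\mathcal E_t)$. Summing over $t$ and applying Lemma 1,
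$$\mathbb E\|y_T\|^2+(1-\eta)\sum_{t<T}\mathbb E\|\Delta_t\|^2\le\eta\,\mathcal E_T\le\eta\big(\sigma^2+\mathbb E\|\bar g_T\|^2\big). \tag{18}$$

For the same reason, $\Delta_t$ has conditional mean $\bar g_{t+1}-\bar g_t$ given $\theta^0,\dots,\theta^{t-1}$. Thus $y_t-\bar g_t$ is a martingale, and
$$\mathbb E\|y_T-\bar g_T\|^2\le\|\bar g_0\|^2+\sum_{t<T}\mathbb E\|\Delta_t\|^2.$$
Combining this with (18) and $\|\bar g_T\|^2\le2\|y_T\|^2+2\|y_T-\bar g_T\|^2$ yields
$$\mathbb E\|\bar g_T\|^2\le2\|\bar g_0\|^2+\frac{2\eta}{1-\eta}\big(\sigma^2+\mathbb E\|\bar g_T\|^2\big).$$
Since $2\eta/(1-\eta)\le5\eta/2\le1/2$, (6) follows. ∎

In the last two proofs, $\rho=\rho_T$, $\bar g=\bar g_T$ and $\bar w=x_T-\bar g/\rho$. Projection is nonexpansive and $\bar w\in\mathcal X$, so
$$\|\hat x-\bar w\|\le\|\bar g\|/\rho. \tag{19}$$

*Proof of Theorem 2.* We may take $\sigma^2=NG^2$. Since $x_0\in\mathcal X$, we have $\|\bar g_0\|\le\rho_0R\sqrt N$. Lemma 2 gives $\mathbb E\|\bar g\|^2\le\frac3{16}NG^2\bar\epsilon^2$. Moreover, $\rho\ge\rho_0e^{\eta T}\ge16NG/(R\bar\epsilon^2)$.

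By (5), (19) and $\|F(p)\|\le G\sqrt N$, every $p\in\mathcal X$ satisfies
$$\langle F(p)-\bar g,\ p-\hat x\rangle\ge-\delta,\qquad\delta:=\frac{\frac34NG^2+\frac32\|\bar g\|^2}{\rho}.$$
Fix $z\in\mathcal X_i$, and let $\bar g^{(i)}$ be player $i$'s block of $\bar g$. Apply this inequality at $p_s=(\hat x_i+s(z-\hat x_i),\hat x_{-i})$ for $s\in(0,1]$:
$$\langle F_i(p_s),\hat x_i-z\rangle\le\min\{GR,\ R\|\bar g^{(i)}\|+\delta/s\}\le R\|\bar g^{(i)}\|+\sqrt{GR\delta/s}.$$
Integrating over $s$ gives $\mathrm{Reg}_i(\hat x)\le R\|\bar g^{(i)}\|+2\sqrt{GR\delta}$. Therefore
$$\mathbb E\Big[\frac1N\sum_i\mathrm{Reg}_i(\hat x)^2\Big]\le\frac{2R^2}{N}\mathbb E\|\bar g\|^2+8GR\,\mathbb E\delta\le\Big(\frac38+\frac{33}{64}\Big)\epsilon^2\le\epsilon^2.\qquad∎$$

*Proof of Theorem 3.* A batch satisfies Assumption 1 with $\sigma$ replaced by $\sigma_b=\epsilon/16$. Apply (5) at $(x_0,\rho_0)$ with $p=x^*$ and $v=-F(x^*)$. This gives $\|\bar g_0\|^2\le\rho_0R\|\bar g_0\|+\sigma_b^2/4$, so $\|\bar g_0\|\le\rho_0R+\sigma_b/2=3\epsilon/32$. Lemma 2 then gives $\mathbb E\|\bar g\|^2\le10\epsilon^2/256$. The choice of $T$ ensures $\rho\ge L$.

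By strong monotonicity, there are $p\in\mathcal X$ and $v\in\mathcal N_{\mathcal X}(p)$ with
$$F(p)+v=\bar g+L(\bar w-p).$$
Substituting into (5) gives $L\|\bar w-p\|^2\le\sigma_b^2/(4\rho)$, and hence $L\|\bar w-p\|\le\sigma_b/2$.

Since $p=\Pi_{\mathcal X}(p+v/L)$, we have $\mathrm{Res}(p)\le\|F(p)+v\|\le\|\bar g\|+\sigma_b/2$. The residual is $3L$-Lipschitz, so (19) implies $\mathrm{Res}(\hat x)\le4\|\bar g\|+2\sigma_b$. Consequently
$$\big(\mathbb E\,\mathrm{Res}(\hat x)^2\big)^{1/2}\le\Big(\frac{\sqrt{10}}4+\frac18\Big)\epsilon<\epsilon.\qquad∎$$
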